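\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pf}{\noindent\textit{Proof}: }
\newcommand{\epf}{\hfill$\blacksquare$\medskip}

\title{Tracking reference dynamics by static feedback for nonholonomic systems of dimension at least four:\\ a spherical robot with two rotors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines which flows without equilibria a driftless nonholonomic system can reproduce under smooth time-invariant velocity feedback. The constraint distribution is assumed to be bracket generating and of constant rank, on a manifold of dimension at least four. A nowhere-zero vector field can be made admissible by diffeomorphisms arbitrarily $C^0$-close to the identity if and only if it is homotopic to an admissible field through nowhere-zero fields. Two inputs are enough, and the statement fails in dimension three. For the same systems, the known homotopy obstruction is the only obstruction to stabilizing a compact attractor of unconstrained dynamics. For a spherical robot at zero momentum, two rotors reproduce every closed-loop phase portrait of three, up to a homeomorphism close to the identity.
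\end{abstract}

\section{Introduction}
Most of the motions that one would like a nonholonomic system to follow violate its constraints. A fully actuated mechanical system can track any reference trajectory \citep{BM}, and on a compact configuration space it can be made to obey any \textit{reference dynamics} $\dot q=Y(q)$ \citep{K26}. In this paper we ask which reference dynamics a nonholonomic system can reproduce by smooth time-invariant feedback, with arbitrary accuracy and in all its configuration variables at once.

The question is suggested by the spherical robot driven by internal rotors. Its controllability and motion planning are studied in \citep{BKM} and, including the case of two rotors, in \citep{SMY}. For three rotors, \citet{GB} design one geometric tracking law for the orientation and another for the contact position, and they consider position together with reduced attitude. The objectives are partial because the theorem of \citet{Br} forbids stabilization of a full configuration. The usual remedies are time-varying feedback \citep{C92} and additional controller states, as in the practical tracking of \citet{MS}. For static feedback, general necessary conditions for stabilizing a set are given in \citep{Ma}, \citep{KK} and \citep{K23}, and the last of these asks for a necessary and sufficient condition. On the geometric side, \citet{MP} classify embedded curves tangent to a distribution, and \citet{EG} study gradient flows tangent to plane fields in dimension three. \citet{AC} write every diffeomorphism of a compact manifold that is isotopic to the identity as a composition of admissible flows. Our problem differs in that all orbits of one autonomous flow must become admissible together.

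The contribution of this paper concerns bracket-generating distributions of constant rank in dimension $n\geq4$, including those of rank two. It has three parts.
\begin{enumerate}
\item A nowhere-zero field $Y$ is smoothly conjugate to an admissible field, by a diffeomorphism as $C^0$-close to the identity as desired, exactly when it is homotopic to one through nowhere-zero fields (Theorem \ref{main}). Every closed-loop trajectory then follows a trajectory of $Y$ for all time. This is false for $n=3$.
\item The necessary condition of \citet{K23} for stabilizing a compact attractor is sufficient (Theorem \ref{stab}).
\item At zero momentum, and with rotor speeds as inputs, the spherical robot with two rotors has the same phase portraits, stabilizable compact sets and basins as the robot with three (Corollary \ref{robot}).
\end{enumerate}

The proof changes a vector field inside flow boxes, an idea that goes back to \citet{W66}, although here no orbit is trapped. As in \citep{CPPP}, a plane field on a flow box is viewed as a family of curves of directions. The corrugations in Lemma \ref{short} are in the spirit of convex integration and holonomic approximation \citep{EM}. Transversality, isotopy extension and the disc theorem are used as in \citep{Hi}. Section 2 describes the systems. Section 3, the main step, shows that the holonomy of a flow box can be prescribed. Section 4 proves the tracking theorem, Section 5 treats stabilization, and Section 6 contains concluding remarks.

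\section{Description of the system}
Let $Q$ be a Riemannian $n$-manifold without boundary and $\D\subset TQ$ a distribution of constant rank. All objects are smooth unless stated otherwise. We use the following terms.
\begin{itemize}
\item A \textit{horizontal} field is a section of $\D$. These are the admissible fields, that is, the closed loops under static velocity feedback.
\item $\D$ is \textit{bracket generating} if horizontal fields and their iterated brackets span $TQ$ at every point. This is assumed throughout.
\item A nowhere-zero field is \textit{formally horizontal} if it is homotopic to a horizontal field through nowhere-zero fields.
\item $X\sim X'$ means that $X$ is a positive function times $X'$.
\end{itemize}

\subsection{Dynamics of the spherical robot}
We take the model of \citet{GB}. The configuration is $q=(\mathbf x,R)\in\R^2\times SO(3)$. The sphere has radius $r$, total mass $m_T$ and inertial angular velocity $\omega$, and it rolls according to $\dot{\mathbf x}=\omega\times r\hat e_3$. The rotors have angles $\Theta=(\theta_1,\theta_2,\theta_3)$ and axial inertia $J_a$. With the rotors locked, the inertia about the center is a scalar $c>J_a$. The angular momentum about the contact point is conserved. We assume that it is zero, as it is for a robot starting from rest:
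\begin{equation}\label{mom}
\mathbb I\omega+J_aR\dot\Theta=0,\qquad \mathbb I=\operatorname{diag}(c+m_Tr^2,\,c+m_Tr^2,\,c).
\end{equation}
Thus $\dot q=\sum_i\dot\theta_iX_i(q)$ for three independent fields $X_i$, which span the rolling distribution $\D_3$. Locking the third rotor leaves $\D_2=\operatorname{span}(X_1,X_2)$. In the rotor equations the coefficient of $\ddot\Theta$ is $J_a(I-J_aR^T\mathbb I^{-1}R)$, which is positive definite. Hence the torques can assign the accelerations of the unlocked rotors arbitrarily.

\subsection*{Remarks on controllability}
Both distributions are bracket generating. To see this for $\D_2$, put $\nu=R\hat e_3$. The map $q\mapsto\nu$ is a principal bundle over $S^2$ with group $\R^2\times SO(2)$. By \eqref{mom}, $\D_2$ is given by rolling and $\mathbb I\omega\cdot\nu=0$, so it is a connection. Its holonomy group is connected and is invariant under rotations of the $\R^2$ factor. It projects onto $SO(2)$, because $SO(3)\to S^2$ is nontrivial. It contains a nonzero translation, obtained by rolling one full turn along a line with $\nu$ in the vertical plane of the line. It is therefore the whole group, and any two configurations are joined by a horizontal path. For an analytic distribution this implies bracket generation \citep{Na}.

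We also need controllability of the linearization along orbits. Call a nowhere-zero horizontal field $X$ \textit{regular at $q$} if the vectors $\ad_X^kZ(q)$, with $k\geq0$ and $Z$ horizontal, span $T_qQ$. Call it \textit{regular} if this holds everywhere. Regularity is unchanged by positive rescaling, and on a compact set it persists under $C^\infty$-small perturbations.

A \textit{box} is a product $B\times I$ of an open ball $B\subset\R^d$ and an open interval, with coordinates $(x,t)$, carrying a distribution for which $\partial_t$ is horizontal. A field $Z$ tangent to the slices $B\times\{t\}$ is regarded as a family $Z_t$ of fields on $B$.

\begin{lem}\label{gen}
\emph{(a)} Every nowhere-zero horizontal field can be approximated by regular ones in the Whitney $C^\infty$ topology.

\emph{(b)} If $\partial_t$ is regular on a box, there is a nowhere-zero horizontal $Z$, tangent to the slices, such that $\partial_t$ is regular for the plane field $\operatorname{span}(\partial_t,Z)$.

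\emph{(c)} There is then a function $f$ on $B$, with values in a compact subinterval of $I$, such that $Z+(Zf)\partial_t$ is regular for this plane field at every point of the graph of $f$.
\end{lem}
\pf See the Appendix. Part (a) is essentially due to \citet{C94}. \epf

\section{Holonomy assignment in a flow box}
The objective here is to modify $\partial_t$ inside a box so that the map from entrance to exit becomes a prescribed diffeomorphism. We assume that $d\geq3$ and that $\partial_t$ is regular. The notation of this section is independent of that for the robot.

By Lemma \ref{gen}(b) we may replace $\D$ by $\operatorname{span}(\partial_t,Z)$. By Lemma \ref{gen}(c), after replacing $t$ by $t-f(x)$ and shrinking $I$, we may assume that $Z$ is regular along $B\times\{0\}$. The difficulty is that only one direction $Z_t$ is available at each time, and the times must be used in order. We first produce short motions in all directions, then localized diffeomorphisms, and finally long motions.

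\subsection{Insertions and slides}
A \textit{window} is an open interval $W\subset I$. An \textit{insertion} in $W$ is a nowhere-zero horizontal field that equals $\partial_t$ off a compact subset of $B\times W$, and all of whose orbits run from the bottom of the box to the top. The coordinate $t$ need not increase along them. The \textit{holonomy} of the insertion is the resulting compactly supported diffeomorphism of $B$. Let $S(W)$ be the set of these holonomies. If $W_1<W_2$ are windows in $W$, then $S(W_2)S(W_1)\subset S(W)$.

Let $X$ be an insertion with holonomy $h$. Reparametrizing its orbits gives a diffeomorphism $\Psi$ of the box with $\Psi_*\partial_t\sim X$. It is the identity below and beside a compact subset of $B\times W$, and is $h\times\mathrm{id}$ above it. If $dt(X)=1$, we take $\Psi$ to preserve $t$. Passing to $\Psi^*\D$ is called \textit{straightening}. This gives a new box, in which $\partial_t$ need not be regular. An insertion with holonomy $g$ in the new box is an insertion with holonomy $hg$ in the old one.

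Isotopies of $B$ start at the identity and have compact support. The path of a point is its \textit{track}. Let $\G(U)$ be the group of end points of isotopies supported in an open set $U$. A \textit{slide along} a nowhere-zero field $v$ is the end point of an isotopy whose velocity is everywhere a multiple of $v$. Its support is understood to be that of the isotopy, and its \textit{length} is the largest diameter of a track. We use two elementary facts.

\smallskip\noindent\textit{(F) Factorization.} Let $\psi:U\to\R$ be a submersion and let $Y_1,\dots,Y_{d-1}$ be a frame of $\ker d\psi$. Suppose that a map $k$ preserves $\psi$, is the identity off a given compact subset of $U$, and is sufficiently $C^1$-close to the identity \textit{along the levels of $\psi$}. Then $k=g_{d-1}\cdots g_1$, where $g_j$ is a slide along $Y_j$. To see this, write
\[
k(x)=\exp(a_{d-1}(x)Y_{d-1})\cdots\exp(a_1(x)Y_1)(x)
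\]
and switch on $a_1,a_2,\dots$ one after another. Each intermediate map preserves $\psi$ and is $C^1$-close to the identity on every level, so it is a diffeomorphism. No bound on derivatives across the levels is needed.

The same argument applies to a frame of $TU$ and a $C^1$-small $k$. By subdividing isotopies, every element of $\G(U)$ is a finite product of slides along the fields of a given frame. Applying a partition of unity to $k-\mathrm{id}$ shows in addition that $\G(B)$ is generated by the groups $\G(U)$ of any open cover.

\smallskip\noindent\textit{(S) Splitting.} For a function $\psi$ and $\lambda>0$ put
\[
O'=\{\dist(\psi/\lambda,\mathbb Z)<0.4\},\qquad O''=\{\dist(\psi/\lambda,\mathbb Z+\tfrac12)<0.4\}.
\]
Suppose that $\psi$ varies by less than $\lambda/20$ on each track of an isotopy $g_\zeta$. Then $g_\zeta=g''_\zeta g'_\zeta$, where the factors are supported in $O''$ and $O'$ respectively, and within the support of $g_\zeta$. To obtain $g'_\zeta$, multiply the velocity by a cutoff that is $1$ where $\dist(\psi/\lambda,\mathbb Z)\leq0.25$ and $0$ where this distance is at least $0.3$. Then $g''_\zeta=g_\zeta(g'_\zeta)^{-1}$ is the identity where the distance is at most $0.2$. A slide along $v$ splits into slides along $v$.

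\begin{lem}\label{open}
Fix a window $W$ and a compact set $C\subset B$. Every diffeomorphism $h$ supported in $C$ and sufficiently $C^1$-close to the identity is the holonomy of an insertion $\partial_t+uZ$ in $W$. If $h\to\mathrm{id}$ in $C^\infty$, then $u\to0$ in $C^\infty$, with support in a fixed compact set.
\end{lem}
\pf By regularity the vectors $Z_t(x)$, $t\in W$, span $\R^d$. Choose $u_1,\dots,u_N\in C_c^\infty(B\times W)$ such that the vectors $\int u_j(x,t)Z_t(x)\,dt$ span $\R^d$ for all $x\in C$. Let $\Phi_t(x,c)$ be the flow of $\sum c_ju_jZ_t$ from the bottom of the box, and $\Phi(x,c)$ its final value. Then $\Phi(x,0)=x$, and $\partial_c\Phi(x,0)$ is onto for $x$ near $C$. The implicit function theorem gives a smooth $c(x,y)$, for such $x$ and for $y$ near $x$, with $c(x,x)=0$ and $\Phi(x,c(x,y))=y$.

The maps $h_t(x)=\Phi_t(x,c(x,h(x)))$, extended by the identity off $C$, are $C^1$-close to the identity. They therefore form an isotopy ending at $h$. Its velocity is $uZ$, where $u(h_t(x),t)=\sum c_j(x,h(x))u_j(h_t(x),t)$. \epf

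For a function $f$ with values in $I$, write $Z^f(x)=Z_{f(x)}(x)$.

\begin{lem}\label{layer}
In any box with plane field $\operatorname{span}(\partial_t,Z)$, regular or not, let $f_1<\dots<f_N$ map an open set $U\subset B$ into $W$. Let $g_j$ be a slide in $U$ along $Z^{f_j}$. Then $g_N\cdots g_1$ is a $C^\infty$ limit of elements of $S(W)$ supported in a fixed compact subset of $U$.
\end{lem}
\pf Let a slide have velocity $u(x,\zeta)Z^f$, where we may assume that $u$ is supported in $0<\zeta<1$. Insert
\[
\partial_t+\tau^{-1}u\big(x,(t-f(x))/\tau\big)\,\big(Z+(Zf)\partial_t\big).
\]
The function $t-f(x)$ increases at unit rate. In the variable $\zeta=(t-f(x))/\tau$ the orbits solve $dx/d\zeta=u(x,\zeta)Z_{f(x)+\tau\zeta}(x)$, so the holonomy tends to the slide as $\tau\to0$. For small $\tau$ the $N$ insertions occupy disjoint layers, which are met in order. \epf

\subsection{Short slides}
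Given linear coordinates on $\R^d$, a \textit{cell} is a product of bounded open intervals, and a \textit{coordinate slide} is a slide along some $\partial_{x_i}$.

\begin{lem}\label{short}
For each $b\in B$ there are linear coordinates, a cell $U\ni b$ and $\delta>0$ with the following property. For every window $W\subset(-\delta,\delta)$ there is $\rho>0$ such that $S(W)$ contains all coordinate slides in $U$ of length less than $\rho$.
\end{lem}
\pf We first make an insertion after which $Z_t$ is repeatedly tangent to the levels of a single function $\psi$. The whole construction takes place over a fixed compact neighborhood of $b$.

\textit{Step 1: an oscillating path.} Put $m=d-1\geq2$. Choose charts $(\xi,\eta)\in\R\times\R^m$ near $b$, depending smoothly on $t$, in which $Z_t=\partial_\xi$, with $b$ at the origin when $t=0$. In the coordinates $(\xi,\eta,t)$ the field defining the box becomes
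\[
X=\partial_t+G\,\partial_\xi+F\cdot\partial_\eta .
\]
Regularity of $Z$ at $(b,0)$ says that the vectors $\partial_\xi^kF(0)$, $k\geq1$, span $\R^m$. Put $V(s)=\partial_\xi F(s,0,0)$. There are small $s_1,\dots,s_m$ for which the $V(s_i)$ form a basis. After a linear change of $\eta$ we have $V(s_i)=e_i$.

Let $\ell(\eta)=\eta_1-\eta_2$. Choose points $p_j\in\ker\ell$ close to $j(1,\dots,1)$, for $1\leq j\leq3m$, so that each of the three consecutive blocks of $m$ points is affinely independent. There is a polygonal path from $0$, with edges in the directions $+e_i$, that passes through each $p_j$ in the interior of an $e_1$-edge. It has the form
\[
y(r)=\int_0^rV(s(\bar r))\,d\bar r,\qquad 0\leq r\leq r_*,
\]
for a step function $s$. Smooth $s$ near its jumps and ends, so that $s\in C_c^\infty(0,r_*)$. If the change is small, $\ell(y)$ still has zeros $r_1<\dots<r_{3m}$ with positive derivative, and each block of the points $y(r_j)$ is affinely independent. Choose $r'\in(r_m,r_{m+1})$ and $r''\in(r_{2m},r_{2m+1})$ at which $\ell(y)<0$.

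\textit{Step 2: the insertion.} Let $\beta(\xi,\eta)$ be a cutoff equal to $1$ near the segment $\{|\xi|\leq\max|s|,\ \eta=0\}$. Insert $X+\tau^{-1}\dot s(r)\beta Z$, where $r=(t-t_0)/\tau$. Its orbits satisfy
\[
d\xi/dr=\dot s\beta+\tau G,\qquad d\eta/dr=\tau F.
\]
At $\tau=0$ the flow is $\exp(s(r)\beta\partial_\xi)$. Hence the holonomy $h_\tau$ tends to the identity in $C^\infty$ as $\tau\to0$.

Label the orbits by their initial values $(\xi^0,\eta^0)$ at $t=t_0$. These labels are coordinates on $B$ near $b$. For labels near zero,
\[
\xi=\xi^0+s(r)+O(\tau),\qquad
\eta=\eta^0+\tau\int_0^rF(\xi^0+s(\bar r),\eta^0,t_0)\,d\bar r+O(\tau^2),
\]
with smooth remainders. Inverting the Jacobian shows that, after straightening,
\[
Z_t\sim\partial_{\xi^0}-\tau\,\tilde y\cdot\partial_{\eta^0}.
\]
Here $\tilde y(r,\xi^0,\eta^0,t_0,\tau)$ is smooth and $\tilde y(r,0,0,0,0)=y(r)$.

Put $\psi=\ell(\eta^0)$. By the implicit function theorem there are a neighborhood $U^+$ of $b$ and $\delta>0$ such that the following holds for $|t_0|<\delta$ and $0<\tau<\delta$.
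\begin{itemize}
\item The zeros $r_j$ continue to zeros of $\ell(\tilde y)$, giving $3m$ ordered graphs over $U^+$. On each of the three blocks of graphs, the straightened $Z$ gives a frame of $\ker d\psi$.
\item The slices $r=r'$ and $r=r''$ separate the blocks. On them $Z$ gives fields $Z'$ and $Z''$ on which $d\psi$ is positive.
\end{itemize}
Shrinking $U^+$ and $\delta$, choose linear coordinates with $\partial\psi/\partial x_i>0$ on $U^+$ for all $i$ and all $|t_0|<\delta$. Take a cell $U\ni b$ with closure in $U^+$. None of these choices depends on $W$.

\textit{Step 3: corrugation.} Divide $W$ into $W_1<W_2$. Fix $t_0\in W_1$. Then fix $\tau$ so small that the insertion lies in $W_1$ and that Lemma \ref{open}, in $W_2$, applies to a neighborhood of $h_\tau^{-1}$.

Let $v=\partial_{x_i}$, and rescale $v,Z',Z''$ so that $d\psi=1$ on each. Let $\varpi$ be a $1$-periodic function with $\varpi(\sigma)=\sigma$ for $|\sigma|\leq0.4$, and let $\beta_1\in C_c^\infty(U^+)$ equal $1$ on $U$. Define
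\[
k'(x)=\exp(\alpha(x)Z')\exp(-\alpha(x)v)(x),\qquad \alpha=\lambda\beta_1\,\varpi(\psi/\lambda).
\]
Define $k''$ in the same way with $Z''$ and $\varpi(\psi/\lambda-\frac12)$. Both maps preserve $\psi$. The function $\alpha$ and its derivatives along the levels are $O(\lambda)$. So we may fix $\lambda$ small enough that, by (F), the maps $k'$, $k''k'^{-1}$ and $k''^{-1}$ are products of slides along the first, second and third block respectively.

On $U\cap O'$ we have $\alpha(\exp(\epsilon v)x)=\alpha(x)+\epsilon$ for small $\epsilon$. Thus $k'$ carries $v$ to $Z'$ there. Likewise $k''$ carries $v$ to $Z''$ on $U\cap O''$. By (S), every sufficiently short slide $g$ along $v$ in $U$ splits as $g''g'$, and
\[
g=k''^{-1}\circ(k''g''k''^{-1})\circ(k''k'^{-1})\circ(k'g'k'^{-1})\circ k'.
\]
The two conjugates are slides along $Z''$ and $Z'$. All factors occur in the order of their graphs. Lemma \ref{layer}, applied in the straightened box, gives $\tilde h_j\in S(W_1)$ converging to $h_\tau g$. Since $g\tilde h_j^{-1}\to h_\tau^{-1}$, this map lies in $S(W_2)$ for large $j$. Hence $g\in S(W)$. \epf

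\subsection{Long slides}
Fix $U$ and $\delta$ as in Lemma \ref{short}. In the next two lemmas all windows lie in $(-\delta,\delta)$. Write $x=(x_1,x')$ and $U=J\times U'$. A \textit{tube} is a set $J\times K'$, with $K'$ a cell in $U'$, and its \textit{width} is the diameter of $K'$. Call a diffeomorphism \textit{$\rho$-local} if it ends an isotopy that is supported in finitely many disjoint tubes of width less than $\rho$, and on whose tracks $x_1$ varies by less than $\rho$. Its inverse is then $\rho$-local too.

\begin{lem}\label{local}
For every $W$ there is $\rho>0$ such that $S(W)$ contains all $\rho$-local diffeomorphisms.
\end{lem}
\pf Apply (S) with $\psi=x_1$ and $\lambda=20\rho$, and use half of the window for each factor. It then suffices to find, for every $W$, a number $\rho'$ such that $\G(K)\subset S(W)$ whenever $K\subset U$ is a finite disjoint union of cells of diameter less than $\rho'$.

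Divide $W$ into $2d+1$ windows, and take $\rho'$ so that Lemma \ref{short} applies to each. Let $h\in\G(K)$. By (F), $h$ is a product of some number $N$ of coordinate slides, supported in closed concentric subcells. In a cell with center $c$, cut off the fields $-(x_i-c_i)\partial_{x_i}$ outside the subcell. For any $\epsilon\in(0,1)$, their flows give a product $\mu$ of $d$ coordinate slides in $K$ which is the homothety of ratio $\epsilon$ on each subcell. These slides have length less than $\rho'$. So $\mu$ is realized in the first $d$ windows and $\mu^{-1}$ in the last $d$.

Now $\mu h\mu^{-1}$ is a product of $N$ coordinate slides of length less than $\epsilon\rho'$, and $N$ does not depend on $\epsilon$. Divide the middle window into $N$ parts. For small $\epsilon$, Lemma \ref{short} realizes $\mu h\mu^{-1}$ there. Hence $h=\mu^{-1}(\mu h\mu^{-1})\mu\in S(W)$. \epf

\begin{lem}\label{long}
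For every $W$, the set $S(W)$ contains all coordinate slides in $U$.
\end{lem}
\pf By symmetry consider a slide $g$ along $v=\partial_{x_1}$, with isotopy $g_\zeta$. The cell $U'$ is covered by $2^{d-1}$ finite families of disjoint cells, as small as we wish. Take functions $\beta_j(x')\geq0$, compactly supported in the respective families, whose sum is at most $1$ and equals $1$ over the support of $g$. Put $G_j(x)=g_{\beta_1(x')+\dots+\beta_j(x')}(x)$. Each $G_jG_{j-1}^{-1}$ is a slide supported in disjoint tubes. Their number is fixed. It therefore suffices to treat slides in disjoint tubes of width less than some $\rho$ depending only on $W$.

Divide $W$ into six consecutive windows $W_1,\dots,W_6$, and write $W_3=(t_1,t_2)$. Take $\rho$ so that Lemma \ref{local} applies to each. We work in all tubes simultaneously and describe one. Let the slide be supported in the interior of a compact convex set $J_0\times K_0$ in this tube. We may take $0\in K_0$. Let $\sigma=J_0\times\{0\}$ be the axis.

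\textit{Step 1: two layers.} Divide $\sigma$ into closed segments shorter than $\rho/4$, alternately called odd and even. Their common end points are the \textit{junctions}. Enclose the odd segments in disjoint cells of diameter less than $\rho/2$ inside the tube. By the disc theorem there is an isotopy supported in these cells whose end point $k_1$ carries a neighborhood of each odd segment into a flow box of $Z_{t_1}$, with $k_{1*}v\sim Z_{t_1}$ there. Choose $k_2$ likewise for the even segments and $Z_{t_2}$.

The maps $k_1$, $k_2k_1^{-1}$ and $k_2^{-1}$ are $\rho$-local. Insert them in $W_2,W_3,W_4$, and straighten in each window. The total holonomy is the identity. The new plane field has a positively oriented frame $(\partial_t,T_t)$, with $T_t$ tangent to the slices and of unit length. We have $T_{t_1}=v$ near the odd segments and $T_{t_2}=v$ near the even ones.

We can also arrange that
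\begin{equation}\label{avoid}
T_t(p)\neq-v\quad\text{for every junction $p$ and every } t\in[t_1,t_2].
\end{equation}
Indeed, take windows $(t_1,t_1')$ and $(t_2',t_2)$ so short that they miss the insertions and that $T_t(p)\cdot v>\frac12$ on them. There $\partial_t$ is still regular. Since $d\geq3$, the curves $t\mapsto T_t(p)$ have measure zero in $S^{d-1}$. So there is an arbitrarily $C^\infty$-small diffeomorphism $\kappa$ that fixes the junctions and for which $-D\kappa(p)v$ is not a positive multiple of any $T_t(p)$. Insert $\kappa$ and $\kappa^{-1}$ in the two short windows by Lemma \ref{open}, and straighten. Between these windows $T_t(p)$ becomes a positive multiple of $D\kappa(p)^{-1}T_t(p)$, and inside them it changes little. This gives \eqref{avoid}.

\textit{Step 2: a curve that uses both layers.} Parametrize $\sigma$ by $s=x_1$, with junctions at $s_j$. For large $L$ let $\vartheta:J_0\to[t_1,t_2]$ equal $t_1$ on odd segments and $t_2$ on even ones, with the following smooth transitions. After $s_j$ it keeps its old value up to $s_j+e^{-2L}$, and it reaches the new value at $s_j+e^{-L}$. Taking it there to be a fixed function of $L^{-1}\log(s-s_j)$ gives
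\begin{equation}\label{slow}
|\vartheta'(s)|\leq \frac{C}{L\,(s-s_j)}.
\end{equation}
Let $\gamma$ solve $\gamma'=T_{\vartheta(s)}(\gamma)$, with the same initial point as $\sigma$. By induction over the segments, $\gamma'=v$ outside the transition intervals and $\gamma-\sigma=O(e^{-L})$.

We show that $\gamma=k_3\circ\sigma$ for a $\rho$-local $k_3$. Fix $a<\rho/4$, independent of $L$, so that the balls of radius $4a$ about the junctions are disjoint, lie in the tube and miss the ends of $\sigma$. At $p=\sigma(s_j)$, as $L\to\infty$,
\[
\gamma'(s)=T_{\vartheta(s)}(p)+o(1),\qquad
\frac{\gamma(s)-\gamma(s_j)}{s-s_j}=T_{\vartheta(s)}(p)+o(1),
\]
uniformly for $0<s-s_j\leq2a$. The second estimate follows by averaging the first, since by \eqref{slow} the mean of $|\vartheta(s)-\vartheta(\cdot)|$ over $(s_j,s)$ is at most $C/L$.

Thus the distance $\varrho$ from $\gamma(s_j)$ increases at rate $1+o(1)$ along the outgoing branch. In the ball of radius $a$ about $\gamma(s_j)$, the curve consists of the radius in direction $-v$ and an arc $\gamma(s_j)+\varrho\,w(\varrho)$. Here $w=v$ for small $\varrho$, and $w$ takes values in $S^{d-1}\setminus\{-v\}$ by \eqref{avoid}. On $[a/2,a]$ we have $w\to v$ in $C^1$ as $L\to\infty$.

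Identify $S^{d-1}\setminus\{-v\}$ with $\R^{d-1}$ by stereographic projection, with $v$ at the origin. Replace $w$ by $(1-\zeta\beta(\varrho))w$ for $0\leq\zeta\leq1$, where $\beta=1$ on $[0,a/2]$ and $\beta=0$ near $a$. This is an isotopy of embedded arcs, starting at $\gamma$ and stationary outside the balls. The final arc is within $o(1)$ of $\sigma$ and has $dx_1/ds>0$, so linear interpolation to $\sigma$ is also an isotopy of embedded arcs. Extend the first isotopy inside the balls, and the second with velocity $o(1)$ inside the tube. Reversing them gives $k_3$. Fix $L$ large enough for all of this.

\textit{Step 3: sliding along the curve.} Since $\gamma$ is embedded, there is a function $f$ on $B$, with values in a small neighborhood of $[t_1,t_2]$, such that $f(\gamma(s))=\vartheta(s)$. Then $\gamma$ is an orbit of $T^f$. Near $\sigma$ we therefore have
\[
(k_3^{-1})_*T^f\sim v+E(x_1,x')\cdot\partial_{x'},\qquad E(x_1,0)=0\ \text{ for } x_1\in J_0.
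\]
First shrink $K_0$ far enough towards $0$ by homotheties. Then, in the slice over $x_1$, apply the solution map of $dx'/dx_1=\zeta E$ from the left end of $J_0$ to $x_1$, and let $\zeta$ go from $0$ to $1$. This is an isotopy of embeddings of $J_0\times K_0$ in the tube, and it preserves $x_1$. Extend its velocity with compact support in the tube and zero first component, and let $k_4$ be the end point.

The map $k=k_3k_4$ is $\rho$-local and carries $v$ on $J_0\times K_0$ to a positive multiple of $T^f$. So $kgk^{-1}$ is a slide along $T^f$. Realize $k$ in $W_1$ and $k^{-1}$ in $W_5$, and approximate $kgk^{-1}$ between them by Lemma \ref{layer}. The resulting holonomies converge to $g$. Lemma \ref{open}, in $W_6$, removes the error. \epf

\begin{thm}\label{hol}
Let $d\geq3$ and let $\partial_t$ be regular on the box $B\times I$. Then every $h\in\G(B)$ is the holonomy of a regular insertion.
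\end{thm}
\pf By (F), $h$ is a finite product of coordinate slides in cells supplied by Lemma \ref{short}. Let $\delta$ be the least of the corresponding constants. Lemma \ref{long}, applied in consecutive windows, gives an insertion $X$ in $(-\delta,0)$ with holonomy $h$.

Let $\beta\in C_c^\infty(B\times(-\delta,0))$ equal $1$ near the support of $X-\partial_t$. By Lemma \ref{gen}(a) choose a regular $X'$ close to $X$, and consider $X+\beta(X'-X)$. This field is regular in the interior of $\{\beta=1\}$. It is regular elsewhere because there it is a small compactly supported perturbation of $\partial_t$. Transit times are bounded, so it is still an insertion, with holonomy $h'$ close to $h$. Insert $hh'^{-1}$ in $(0,\delta)$ by Lemma \ref{open}. This last change is $C^\infty$-small, so regularity is kept. \epf

\section{Tracking of reference dynamics}
We now deform a horizontal field into the reference dynamics by local changes. Up to a diffeomorphism, each change only alters the holonomy of some flow boxes, and Theorem \ref{hol} copies it horizontally.

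\begin{thm}\label{main}
Let $\D$ be a bracket-generating distribution on a manifold $Q$ of dimension $n\geq4$. For a nowhere-zero vector field $Y$ the following are equivalent.
\begin{itemize}
\item[(i)] $Y$ is formally horizontal.
\item[(ii)] For every continuous $\varepsilon:Q\to(0,\infty)$ there is a diffeomorphism $\varphi$ of $Q$ such that $\varphi_*Y$ is horizontal and $\dist(\varphi(q),q)<\varepsilon(q)$ for all $q$.
\end{itemize}
\end{thm}
\pf Assume (i). We may take $Q$ connected. Enlarging the metric and decreasing $\varepsilon$, we may take the metric complete and $\varepsilon\leq1$ Lipschitz with constant $1$.

By Lemma \ref{gen}(a) there is a smooth homotopy of unit fields $Y_s$, with $Y_0$ horizontal and regular and $Y_s=Y/|Y|$ for $s\geq1$. Choose a smooth function $N\geq1$ so large that the fields $Y^j(q)=Y_{j/N(q)}(q)$, $j\geq0$, satisfy $|Y^{j+1}-Y^j|<1/10$. On each compact set they eventually equal $Y/|Y|$.

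There is a number $M=M(n)$ such that $Q$ has arbitrarily fine covers by balls $B(q_i,r_i)$, divided into $M$ families, in each of which the balls $B(q_i,6r_i)$ are disjoint and locally finite. To get one, take a small radius function with Lipschitz constant $1/100$ and a maximal collection of disjoint balls of one third of that radius. A volume count bounds the number of neighbors of a ball, and a greedy coloring gives the families.

For each $j$ choose such a cover so fine that, on every $B(q_i,6r_i)$, we have $12r_i<2^{-j-2}\varepsilon/M$, and both $Y^j$ and $Y^{j+1}$ make an angle less than $\pi/4$ with $\partial_{x_n}$ in suitable normal coordinates. Take a partition of unity $\beta_1,\dots,\beta_M$ subordinate to the families, and pass from $Y^j$ to $Y^{j+1}$ through the fields
\[
Y^j+(\beta_1+\dots+\beta_l)(Y^{j+1}-Y^j),\qquad 1\leq l\leq M.
\]
Listing these in order gives a sequence $V_0=Y_0,V_1,V_2,\dots$. Consecutive terms differ only in compact subsets of the balls of one family.

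Put $\varphi_0=\mathrm{id}$, and suppose that $V_l$ is horizontal and regular for $\varphi_l^*\D$. Consider a ball $B(q_i,r_i)$ in which $V_{l+1}$ differs from $V_l$. Follow the orbits of $V_l$ through the disc $B=\{x_n=0,\ |x|<3r_i\}$ while $|x_n|<2r_i$. They form a box with $t=x_n$, which contains $B(q_i,r_i)$ and lies in $B(q_i,6r_i)$. The field $V_{l+1}$ is transverse to the slices, so its holonomy lies in $\G(B)$.

Theorem \ref{hol} gives a regular insertion $X$ for $\varphi_l^*\D$ with the same holonomy. The straightening maps $\Psi$ of $X$ and $\Psi'$ of $V_{l+1}$ agree off a compact set. Hence $\phi_l=\Psi\Psi'^{-1}$ has compact support in the box, and $\phi_{l*}V_{l+1}\sim X$. Do this in all such balls, extend $\phi_l$ by the identity, and put $\varphi_{l+1}=\varphi_l\phi_l$. Then $V_{l+1}$ is horizontal and regular for $\varphi_{l+1}^*\D$.

The maps $\phi_l^{\pm1}$ move each $q$ by at most $c_l\varepsilon(q)$, with $\sum c_l\leq\frac12$. Since $\varepsilon$ is $1$-Lipschitz, $\varphi_l^{\pm1}$ moves $q$ by at most
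\[
\Big(\prod_l(1+c_l)-1\Big)\varepsilon(q)\leq(e^{1/2}-1)\,\varepsilon(q).
\]
The supports of the $\phi_l$ eventually leave every compact set. By this bound and completeness, both $\varphi_l$ and $\varphi_l^{-1}$ are eventually independent of $l$ on every compact set. The limit $\varphi$ satisfies (ii).

Conversely, assume (ii). Let $y_s$ be the local flow of $Y$. Choose a small positive function $s(q)$, and then $\varepsilon$ much smaller than $s|Y|$. For $0<\zeta\leq1$, the vectors
\[
\frac1{\zeta s(q)}\exp^{-1}_{\varphi(q)}\varphi\big(y_{\zeta s(q)}(q)\big)
\]
are defined, and they are nonzero because $\varphi$ is injective. They tend to $\varphi_*Y$ as $\zeta\to0$, and at $\zeta=1$ they make an acute angle with $Y(\varphi(q))$. This proves (i). \epf

The trajectories of the closed loop $\varphi_*Y$ are exactly the curves $\varphi(y(t))$ with $\dot y=Y(y)$. The tracking error is therefore less than $\varepsilon(y(t))$ for as long as $y$ is defined, with no change of time scale.

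\subsubsection*{Example: rolling that imitates sliding.}
For the robot let $Y$ be given by $\dot{\mathbf x}=\mathbf v$ and $\dot R=0$, with $\mathbf v\neq0$ constant. This field is nowhere in $\D_3$, so the straight homotopy from $Y$ to $X_1$ never vanishes. Apply Theorem \ref{main} to $\D_2$ with the product metric and a constant $\varepsilon$. We obtain a smooth static law for two rotor speeds under which the robot, from every initial configuration, stays within $2\varepsilon$ of $(\mathbf x(0)+t\mathbf v,R(0))$ for all $t\in\R$.

\subsubsection*{Example: failure in dimension three.}
On $\R^3$, with cylindrical coordinates $(\varrho,\vartheta,z)$, let $\D$ be the overtwisted contact structure $\ker(\cos\varrho\,dz+\varrho\sin\varrho\,d\vartheta)$. The field $\partial_z$ is formally horizontal because $\R^3$ is contractible. Suppose that $\varphi_*\partial_z$ is horizontal for some diffeomorphism $\varphi$. Then $\varphi^*\D=\ker(\cos f\,dx+\sin f\,dy)$ for a function $f$, and the contact condition gives $\partial_zf\neq0$. So $(x,y,z)\mapsto(x,y,f)$ embeds this structure in $\ker(\cos z\,dx+\sin z\,dy)$. The latter is the standard contact structure, which contains no overtwisted disc \citep{Be}. Hence no such $\varphi$ exists.

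\section{Stabilization of sets, contact point and axis}
In this section $n\geq4$. Stabilization requires equilibria, and these can be allowed at the cost of a change of time scale.

\begin{corollary}\label{equil}
Let $Y$ be nowhere zero and formally horizontal on an open set $O\subset Q$, and let $\varepsilon>0$ be continuous on $Q$. There are a smooth horizontal field $X$ on $Q$ and a homeomorphism $\varphi$ of $Q$, with $\dist(\varphi(q),q)<\varepsilon(q)$, such that $X=0$ and $\varphi=\mathrm{id}$ off $O$, while on $O$ the map $\varphi$ is a diffeomorphism and $X\sim\varphi_*Y$.
\end{corollary}
\pf Apply Theorem \ref{main} on $O$ with tolerance $\min(\varepsilon,\frac12\dist(\cdot,Q\setminus O))$. Then $\varphi$ and $\varphi^{-1}$ extend continuously by the identity. Put $X=\sum c_i\beta_i\,\varphi_*Y$, where $(\beta_i)$ is a partition of unity on $O$ with compact supports and the constants $c_i>0$ decrease fast enough for convergence in $C^\infty(Q)$. \epf

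Call a compact set $A$ \textit{stabilizable} if it is invariant and asymptotically stable for a smooth horizontal field. Clearly it must have this property for some unconstrained field. We use two known results. First, an asymptotically stable compact set has a smooth proper Lyapunov function $V\geq0$ on its basin, which vanishes exactly on the set and has negative derivative along the flow elsewhere \citep{W69,FP}. Second, two fields for which $A$ is asymptotically stable are homotopic through nowhere-zero fields on $U'\setminus A$, for some open $U'\supset A$ \citep[Theorem 1]{K23}.

\begin{thm}\label{stab}
Let $\D$ be bracket generating and $n\geq4$. Let $A$ be a compact invariant set that is asymptotically stable for a vector field $Y$, with basin $U$.
\begin{itemize}
\item[(a)] If $Y$ is formally horizontal on $U\setminus A$, then $A$ is stabilizable with basin exactly $U$, by a field that vanishes on $A$.
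\item[(b)] $A$ is stabilizable if and only if $Y$ is formally horizontal on $U'\setminus A$ for some open neighborhood $U'\subset U$ of $A$.
\end{itemize}
\end{thm}
\pf For (a), apply Corollary \ref{equil} with $O=U\setminus A$. The homeomorphism $\varphi$ fixes $A$ and maps forward orbits of $Y$ in $O$ onto forward orbits of $X$. So $A$ is stable and attracts $U$. Points outside $U$ are equilibria of $X$.

In (b), necessity follows from Kvalheim's theorem. For sufficiency choose $c>0$ with $\{V\leq c\}\subset U'$. Multiply $Y$ by a nonnegative function that is positive exactly on $\{V<c\}$, and apply (a). \epf

\begin{corollary}\label{euler}
Let $A$ be a closed connected submanifold of codimension at least two. Suppose that near $A$ there are a nowhere-zero horizontal field and a field $P$ that is nowhere horizontal. Then $A$ is stabilizable if and only if its Euler characteristic $\chi(A)$ is zero.
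\end{corollary}
\pf Every nowhere-zero horizontal field is linearly homotopic to $P$. So near $A$ a field is formally horizontal exactly when it is homotopic to $P$. Let $Y$ be the inward radial field on a tubular neighborhood of $A$. The boundary of this neighborhood is a closed connected $(n-1)$-manifold. By Hopf's theorem, $Y$ and $P$ are homotopic on it exactly when their degree difference vanishes, with twisted coefficients in the nonorientable case. Since $P$ has no zero inside, this difference is $\pm\chi(A)$ by the Poincar\'e--Hopf theorem. Apply Theorem \ref{stab}(b). \epf

The necessity of $\chi(A)=0$ is due to \citet{Ma} and \citet{KK}. We now return to the robot, with reduced attitude $\Gamma=R^T\hat e_3$.

\begin{corollary}\label{robot}
Consider the spherical robot at zero momentum, with rotor speeds as inputs.
\begin{itemize}
\item[(a)] For every smooth static feedback with three rotors there is one with two rotors that has the same equilibria, and whose oriented orbits are the images of the original ones under a homeomorphism arbitrarily close to the identity. If there are no equilibria, the two flows can be taken smoothly conjugate.
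\item[(b)] Two rotors and three rotors stabilize the same compact sets, with the same possible basins. A closed connected submanifold of dimension at most three is stabilizable if and only if its Euler characteristic is zero.
\item[(c)] For every $\Gamma_0\in S^2$, two rotors stabilize the set $A=\{\mathbf x=0,\ \Gamma=\Gamma_0\}$ with basin $\{\Gamma\neq-\Gamma_0\}$.
\end{itemize}
\end{corollary}
\pf A constant translation field $P$ is nowhere in $\D_3$. So any section of $\D_3$ is, away from its zeros, homotopic to $P$ and hence to $X_1$. Parts (a) and (b) follow from Theorems \ref{main} and \ref{stab} and Corollaries \ref{equil} and \ref{euler}.

For (c), put $\mathbf n=R\Gamma_0$ and define $Y$ by $\dot{\mathbf x}=-\mathbf x$ and $\omega=\hat e_3+\mathbf n\times\hat e_3$. Then $\frac{d}{dt}(\mathbf n\cdot\hat e_3)=|\mathbf n\times\hat e_3|^2$, so $A$ is asymptotically stable for $Y$ with the stated basin. Since $\omega\cdot\hat e_3=1$, the straight homotopy from $Y$ to $P$ never vanishes. Theorem \ref{stab}(a) applies. \epf

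The stabilizing laws pass to the torque level by backstepping. Let $X=a_1X_1+a_2X_2$ be given by Theorem \ref{stab}(a), with Lyapunov function $V$ on its basin $U$. Choose the two torques so that
\[
\ddot\theta_i=\dot a_i-X_iV-(\dot\theta_i-a_i),\qquad i=1,2.
\]
The function $H=V+\frac12\sum(\dot\theta_i-a_i)^2$ is proper on $U\times\R^2$, and $\dot H=XV-\sum(\dot\theta_i-a_i)^2$. Thus $A\times\{0\}$ is asymptotically stable on the zero momentum level and attracts all of $U\times\R^2$.

\section{Discussion}
In dimension at least four, a bracket-generating velocity constraint restricts flows without equilibria, up to conjugacy, only through their homotopy class. In particular, if the constraint is linear in the velocities with globally independent input fields and admits a nowhere-horizontal field, inputs can be removed without losing any such flow, provided that bracket generation survives. For the spherical robot, this makes the third rotor unnecessary in the sense of Corollary \ref{robot}.

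The results are existence theorems. The conjugacy cannot be arbitrarily $C^1$-close to the identity unless $Y$ is already horizontal. We give no bounds on the rotor speeds as $\varepsilon\to0$, and no rate of convergence in Theorem \ref{stab}. Nonzero momentum introduces a drift and is not covered. In dimension three, the example of Section 4 shows that a criterion must involve more than homotopy.

\section*{Appendix}
\subsubsection*{Proof of Lemma \ref{gen}:}
Each part asks for a section of a bundle that is \textit{good} at every point, namely $X$, $Z$ or $f$. Being good at a point means that at least one of countably many determinants $\Delta$ is nonzero there. Each $\Delta$ is a smooth function of a finite jet of the section and is polynomial in the derivatives of positive order.

\textit{Reduction to one point.} Suppose that every finite jet is the jet of a section that is good at the base point. We show, by a codimension argument of Tougeron's type, that sections good everywhere are dense in the Whitney topology.

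We claim that for each $c$ there are countably many submanifolds of codimension $c$ in finite jet spaces such that every bad infinite jet projects into one of them. This is trivial for $c=0$. Let $\Sigma$ be one of the submanifolds for $c$. Any point of $\Sigma$ has an extension at which some $\Delta$ is nonzero. Over a neighborhood of that point in $\Sigma$, this $\Delta$ is a nonzero polynomial on each fiber of the jet projection. Each of its zeros is then a regular zero of $\Delta$ or of one of its fiber derivatives. So its zeros lie in countably many hypersurfaces of the preimage of that neighborhood. Countably many such neighborhoods cover $\Sigma$, which proves the claim for $c+1$.

Take $c$ larger than the dimension of the base. Thom's transversality theorem then gives density. It remains to extend a given finite jet at a point $p$ to a good one.

\textit{A formal statement.} Let $A,B_1,\dots,B_m$ be bracket generating at $p$, and let $y$ satisfy $y(p)=0$, $Ay=1$ and $B_iy=0$. We show that for every $r$ there are polynomials $f_i$ divisible by $y^r$ such that, with $A_f=A+\sum f_i(y)B_i$, the vectors $\ad_{A_f}^kB_i(p)$ span $\ker dy(p)$.

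Choose $f$ for which their span $\Lambda$ has maximal dimension, and replace $A$ by $A_f$. Increase $r$ so that further perturbations leave unchanged a finite set of these vectors spanning $\Lambda$. By maximality, the span is $\Lambda$ for every $f$ divisible by $y^r$. Let a covector $\lambda$ annihilate $\Lambda$, and fix $i\geq1$. Put $B_0=A$ and $f_0=1$. For a word $w=(i_1,\dots,i_k)$ in $0,\dots,m$, put
\[
c_w=\lambda\big(\ad_{B_{i_1}}\cdots\ad_{B_{i_k}}B_i(p)\big),\qquad
I_w(y)=\int_{0<s_1<\dots<s_k<y}\prod_j f_{i_j}(s_j)\,ds .
\]
For initial points in $\{y=0\}$, the flow of $A_f$ agrees with that of the time-dependent field $\sum_{j\geq0}f_j(s)B_j$. Since $B_i$ is tangent to the levels of $y$, its pullbacks by the two flows agree at $p$. Their Taylor and Chen--Fliess expansions give the formal identity
\[
\sum_wc_wI_w(y)=\sum_k\frac{y^k}{k!}\,\lambda\big(\ad_{A_f}^kB_i(p)\big)=0.
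\]
Replacing $f(s)$ by $f(\nu s)$ replaces $I_w(y)$ by $\nu^{-|w|}I_w(\nu y)$. Hence $\sum_{|w|=k}c_wI_w(1)=0$ for each $k$. Polynomials divisible by $s^r$ are dense in $L^1[0,1]$, so this finite identity holds for all integrable $f_1,\dots,f_m$.

Take the $f_l$ constant on each of $k$ consecutive intervals partitioning $[0,1]$, and let $a_{jl}$ be the integral of $f_l$ over the $j$th interval. The sum is a homogeneous polynomial in the $a_{jl}$. It vanishes whenever the $a_{j0}$ are positive with sum $1$, so it vanishes identically. The coefficient of $a_{1i_1}\cdots a_{ki_k}$ is $c_w$. Thus all $c_w$ vanish. By bracket generation $\lambda$ annihilates $\ker dy(p)$, so $\Lambda=\ker dy(p)$.

\textit{Part (a).} Let $A$ represent the given jet. Choose $y$ with $y(p)=0$ and $Ay=1$, and a local frame $B_i$ of $\D\cap\ker dy$. For large $r$, the field $A_f$ has the given jet and is regular at $p$.

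\textit{Part (b).} The bundle $\D\cap\ker dt$ is trivial over the box, so it has nowhere-zero sections. A section $Z$ is good at $p$ if the vectors $\partial_t^kZ(p)$ span $\R^d$. Among sections with the given jet, choose one for which their span $\Lambda$ has maximal dimension. Add $(t-t(p))^rZ'$, with $r$ large and $Z'$ any section. Maximality shows that all $\partial_t^kZ'(p)$ lie in $\Lambda$. Regularity of $\partial_t$ then gives $\Lambda=\R^d$.

\textit{Part (c).} Let $f_0$ represent the given jet at $x_0$. Using $t-f_0(x)$ as coordinate, and $Z+(Zf_0)\partial_t$ in place of $Z$, we may assume that $f_0=0$ and $p=(x_0,0)$. Choose $y(x)$ with $y(x_0)=0$ and $Zy>0$ at $p$. The plane field is bracket generating by (b). Apply the formal statement to $A=Z/(Zy)$ and $B_1=\partial_t$, and put $f=\int_0^yf_1(s)\,ds$. Then $Z+(Zf)\partial_t\sim A+f_1(y)\partial_t$ is regular at $p$, and $f$ has the given jet when $r$ is large. Finally, by density we may choose an everywhere good $f$ uniformly close to a constant in $I$. \epf

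\end{document}
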